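# Learning the structure of a bounded input down to one spike per bit, with integrate-and-fire neurons and a fixed simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few spikes a network of integrate-and-fire neurons can learn to spend on an input whose structure it does not know. The network has one ON and one OFF neuron per input channel. It receives recurrent currents from a fixed, non-spiking simulator driven only by its spikes, and the weights of these currents follow a local rule. The leaky integral of the input can be decoded from the exact spike times, without delay and with error at most the firing threshold $\theta$.

We prove that on every bounded continuous input, for any learning rate and initial weights, the network fires in the long run at most one spike for each bit used by any block code with error $\omega<\theta$, up to a loss that vanishes as the simulator grows. In this limit the firing rate is bounded by the rate-distortion function of a stationary ergodic input, and by the topological entropy of a compact dynamical system generating the input. No deterministic zero-delay spike code has a smaller constant on worst-case inputs. For continuous stationary ergodic Gaussian inputs a linear simulator suffices, at the price of a factor depending only on $\omega/\theta$. We also show that the dimensionality expansion proposed by Kushnir and Denève is absent at every equilibrium of their learning rules. We obtain no explicit bound on the size of the simulator or on the learning time.

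## Introduction

In the spike coding networks of Boerlin, Machens and Denève [1], the voltage of a neuron is a component of the error with which the network represents its input. The threshold guarantees accuracy, and the quantity to be minimized is the number of spikes. Brendel et al. [2] gave local rules by which fast connections adapt to a low-dimensional input.

Kushnir and Denève [3] proposed a broader program: recurrent currents should cancel whatever is predictable in the input, so that spikes are spent only on the rest. They carried it out for inputs that vary slowly or obey a known linear differential equation, with weights derived by hand. They left the learning of the slow weights as a hypothesis. They also suggested that richer predictions could come from a second, fixed network, the *simulator*, joined to the first by plastic connections.

The unpredictable part of an input has a precise size, namely the number of bits needed to describe the input to the required accuracy. In this work we prove that, for bounded inputs and in the limit of a large simulator, a local rule brings the number of spikes down to this number (sections 3 and 4). The structure of the input may be spatial or temporal, linear or nonlinear, random or deterministic. The competing code may know the statistics of the input and wait arbitrarily long, provided that its error is strictly below our threshold.

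The reason can be stated briefly. A neuron fires only when its recurrent inhibition does not exceed its feedforward drive. Under our rule, this forces the signs of the spikes, ON or OFF, to become uncorrelated with everything the simulator computes (section 2). On the other hand, any copy of the input with error below the threshold determines the sign of every spike. If $n$ spikes were fired while far fewer than $2^n$ candidate copies were needed, a vote among the candidates would predict the signs.

The general theorem uses nonlinear units. For Gaussian inputs, exponential filters of the spikes and of the network's own estimate are enough, up to a constant that does not depend on the spectrum or the number of channels (section 5). Neither result expands the dimensionality of the voltage dynamics. Section 6 takes up the question, raised in [3], of whether that expansion can be learned.

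To our knowledge, no earlier result bounds the firing rate of a learning integrate-and-fire network by the information content of its input. The spiking networks of [4, 5] learn nonlinear dynamics by adaptive control, and their guarantees concern the tracking error. Guo and Kostina [6] proved that a one-bit threshold code is the optimal causal code for a class of Markov processes of known law, and [7] gives lower bounds for Gauss–Markov processes. Topological entropy is known to govern the channel capacity needed to observe a known dynamical system [8]. Universal lossy codes for individual sequences go back to Ziv [9], but they work on blocks and so incur delay.

Several ingredients are borrowed. Lemma 1 is the growth estimate of the perceptron convergence proof [10]. Making outcomes unpredictable to all continuous tests is the idea of weak calibration and defensive forecasting [11, 12]. The vote is the weighted majority algorithm [13], and the use of fixed filters followed by a universal readout follows [14, 15].

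## 1 Network setup

The feedforward input is a continuous function $c(t)\in\mathbb R^J$. As in [3], the variable to be represented is its leaky integral,
$$\dot x=-\lambda x+c,\qquad x(t)=0\ \text{ for }t\le0 .$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest component in absolute value, and $\|\cdot\|$ for the supremum of $|\cdot|_\infty$ over a time window. In sections 1–4 we assume $|c|_\infty\le\lambda B$, so that $|x|_\infty\le B$ and $|\dot x|_\infty\le2\lambda B$.

Channel $j$ has an ON neuron with voltage $V_j$ and an OFF neuron with voltage $-V_j$. We label these neurons by the signed coordinate vectors $\sigma=\pm e_j$. Spike number $k$ has time $t_k$ and label $\sigma_k$, and $\rho$ is the train of Dirac pulses of weights $\sigma_k$ at the times $t_k$. The voltages start at zero and obey
$$\dot V=-\lambda V+c-W\Phi-\theta\rho, \tag{1}$$
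where $\Phi$ is the output of the simulator and $W$ is the matrix of plastic weights. Neuron $\sigma$ fires when
$$\sigma\cdot V=\theta\quad\text{and}\quad\sigma\cdot(c-W\Phi)\ge0, \tag{2}$$
and its channel is then reset to zero.

The second condition holds automatically when a voltage reaches threshold from below. It serves only to resolve ties: simultaneous spikes are processed one at a time, and (2) is checked again after each. A neuron left at threshold has a negative input current and moves away from it. Thus $|V|_\infty\le\theta$ at all times.

The estimate $y$ is the leaky integral of the recurrent input,
$$\dot y=-\lambda y+W\Phi+\theta\rho,\qquad y(t)=0\ \text{ for }t\le 0 .$$
Hence $V=x-y$, and the error never exceeds $\theta$. We write $y_k,\Phi_k,W_k$ for values just before spike $k$, and $v_k$ for the component of $y_k$ in the channel that spikes.

**The simulator.** Fix distinct positive decay rates $\lambda_1,\lambda_2,\dots$ with a finite positive limit. They may all be slower than the membrane. Linear combinations of the functions $e^{-\lambda_at}$ are dense in $C_0[0,\infty)$ and in $L^1\cap L^2(0,\infty)$, even if finitely many rates are omitted. Indeed, a functional annihilating them has an analytic Laplace transform whose zeros accumulate, so it vanishes.

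For integers $a\ge1$, $b\ge0$ and for $\delta\in\{\frac12,\frac13,\dots\}$, the *trace* $h^{a,b,\delta}\in\mathbb R^J$ starts at zero, decays at rate $\lambda_a$, and is updated at spike $k$ by
$$h\ \to\ (1-\delta)\,(h+v_k^{\,b}\sigma_k). \tag{3}$$
With $b=0$ and $\delta=0$ this would be a slow synaptic current of [3].

The *units* $\psi_1,\psi_2,\dots$ enumerate the functions $\tanh(\cdot)$ of affine forms, with rational coefficients, in $y$ and finitely many traces. Each unit is multiplied by a positive gain. The gains decrease fast enough that the vector of all units has norm at most one and is Lipschitz in $y$. Linear combinations of units approximate any continuous function of $y$ and finitely many traces, uniformly on compact sets [16].

The simulator of size $m\le\infty$ has output $\Phi=(\psi_l)_{l\le m}$. It is not adapted to the input in any way.

**The learning rule.** The initial weights $W_1$ are arbitrary, with $|W_1|<\infty$, and
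$$W_{k+1}=W_k+\varepsilon\,\sigma_k\Phi_k^T \tag{4}$$
for any constant $\varepsilon>0$. When a channel spikes, each synapse onto its two neurons changes by $-\varepsilon/\theta$ times the postsynaptic voltage times the presynaptic activity. This is the rule $d\Omega_{ij}\propto-V_ih_j$ of [3], applied only at the spikes of the channel. It is also related to the inhibitory plasticity of [17].

The quantities $y$, $\Phi$ and $W$ are all determined by $W_1$ and the past spikes. A decoder that receives only the spikes can therefore reproduce $y$ throughout learning. We denote by $n(T)$ the total number of spikes in $[0,T]$, and by
$$R=\limsup_{T\to\infty}\,n(T)/T$$
the firing rate of the whole population.

## 2 Balance makes the spikes unpredictable

**Lemma 1.** *Spikes do not accumulate in finite time, and for every $n$,*
$$\Big|\sum_{k\le n}\sigma_k\Phi_k^T\Big|\le\frac{2|W_1|}{\varepsilon}+\sqrt{n\Big(1+\frac{2\lambda B}{\varepsilon}\Big)}. \tag{5}$$

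*Proof.* By (2), $\sigma_k\cdot W_k\Phi_k\le|c(t_k)|_\infty$. Squaring (4) gives
$$|W_{k+1}|^2\le|W_k|^2+2\varepsilon|c(t_k)|_\infty+\varepsilon^2|\Phi_k|^2. \tag{6}$$
Hence $|W_{n+1}|^2\le|W_1|^2+n(2\varepsilon\lambda B+\varepsilon^2)$. The sum in (5) equals $(W_{n+1}-W_1)/\varepsilon$, which gives the bound.

Among any $J+1$ consecutive spikes, two belong to the same channel. Between them $|V_j|$ rises from $0$ to $\theta$ at speed at most $|c|_\infty+|W||\Phi|$. So $t_{k+J}-t_k$ is bounded below by a multiple of $k^{-1/2}$, and $t_k\to\infty$. ∎

Consequently, for any fixed readout $W^*$, the average of $\sigma_k\cdot W^*\Phi_k$ tends to zero as spikes are added. No readout of the simulator keeps a correlation with the sign of a spike, even given its time and channel. This conclusion needs neither a small learning rate nor convergence of the weights.

## 3 Arbitrary structure. One spike per bit

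Fix a block length $\tau$. Let $\mathcal X$ be the set of functions $[0,\tau]\to\mathbb R^J$ whose components are bounded by $B$ and are $2\lambda B$-Lipschitz. It is compact and contains every window $x^s=x(s+\cdot)$.

A block code with tolerance $\omega$ is described by a probability measure $\pi$ on $\mathcal X$. The number of bits it spends on a window is
$$\ell_\pi(x^s)=-\log_2\pi\{g:\ \|g-x^s\|\le\omega\}.$$
By Kraft's inequality, every prefix code with error at most $\omega$ has lengths at least $\ell_\pi$ for some $\pi$.

Restricting the codewords to $\mathcal X$ loses nothing. Any codeword can be replaced, componentwise, by $\inf_u\big(g(u)+2\lambda B|t-u|\big)$ clipped to $[-B,B]$. The new codeword is within $\omega$ of every member of $\mathcal X$ that was within $\omega$ of $g$.

**Theorem 1.** *Let $0<\omega<\theta$, $\tau>0$, $B>0$ and $\kappa>1$. There is a finite $m_0$ with the following property. For every $m_0\le m\le\infty$, every $\varepsilon>0$ and every $W_1$, there is a constant $C$ such that*
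$$n(T)\le\frac\kappa\tau\int_0^T\big(\ell_\pi(x^s)+1\big)\,ds+C \tag{7}$$
*for all continuous inputs with $|c|_\infty\le\lambda B$, all $\pi$ and all $T$.*

The quantity $\tau^{-1}\int_0^T\ell_\pi(x^s)\,ds$ is the total length of the block code, averaged over the position of the block boundaries. The code may be chosen after the input has been seen. The extra bit per block can be made negligible by merging blocks, at the cost of a larger $m_0$.

*Proof.* **Step 1. Reduction to finitely many codes.** Put $\beta=(\theta-\omega)/2$, and let $\mathcal G\subset\mathcal X$ be a $\beta$-net with $M$ elements. Move $\pi$ to $\mathcal G$ by sending each function to a nearest net point, and call the result $\tilde\pi$. Give $g\in\mathcal G$ the mass $(\lfloor M\tilde\pi(g)\rfloor+1)/(2M)$, and place the remaining mass on any one point. This produces a probability vector $p\ge\tilde\pi/2$ whose entries are positive multiples of $1/(2M)$. Only finitely many such vectors exist, so it suffices to find $m_0$ and $C$ for each of them.

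Call $g\in\mathcal G$ *correct at $s$* if $\|g-x^s\|\le\omega+\beta=\theta-\beta$. The $p$-mass $P_s$ of the correct codewords satisfies
$$P_s\ge2^{-\ell_\pi(x^s)-1},\qquad P_s\ge\frac1{2M}. \tag{8}$$
Choose $\eta$ large, and then $\zeta>0$ and $\delta\in\{\frac12,\frac13,\dots\}$ small, so that
$$\Lambda:=\ln\frac2{1+e^{-2\eta}}-\delta\ln(2M)\ \ge\ \frac{\ln2}\kappa+2\zeta. \tag{9}$$

**Step 2. The codewords vote on the signs.** Let $f(u)=\max(-1,\min(1,u/\beta))$, applied componentwise. Fix $s$, and consider those of the first $n=n(T)$ spikes that lie in $[s,s+\tau]$. Their indices are consecutive, and we denote their number by $n_s$. For such a spike put
$$z_{s,k}(g)=\sigma_k\cdot f\big(g(t_k-s)-y_k\big)\in[-1,1].$$
Since $\sigma_k\cdot(x(t_k)-y_k)=\theta$, a correct codeword has $z_{s,k}(g)=1$ at every spike of the window.

Define scores and voting weights by
$$S_{s,k}(g)=\sum_{i<k,\ t_i\ge s}(1-\delta)^{k-i}z_{s,i}(g),\qquad p_{s,k}(g)\propto p(g)\,e^{\eta S_{s,k}(g)},$$
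and let $\bar z_{s,k}=\sum_gp_{s,k}(g)z_{s,k}(g)$.

Let $D_k(g)$ be the same sum as $S_{s,k}(g)$ with $z$ replaced by $1-z$. It vanishes for correct $g$. Also $p_{s,k}\propto p\,e^{-\eta D_k}$, because $S_{s,k}+D_k$ does not depend on $g$. Put
$$Z_k=\sum_gp(g)e^{-\eta D_k(g)},\qquad Z_k'=\sum_gp(g)e^{-\eta(D_k(g)+1-z_{s,k}(g))}.$$
Both are at least $P_s$, and $Z_k=1$ at the first spike of the window. By convexity of the exponential on $[-1,1]$,
$$\frac{Z_k'}{Z_k}\le\frac{1+e^{-2\eta}}2\,\big(1+\bar z_{s,k}\tanh\eta\big).$$
Since $D_{k+1}=(1-\delta)(D_k+1-z_{s,k})$, Jensen's inequality and (8) give
$$Z_{k+1}\le(Z_k')^{1-\delta}\le(2M)^\delta Z_k' .$$
Taking logarithms, using $\ln(1+u)\le u$ and summing over the window, we get
$$\Lambda\,n_s\le-\ln P_s+\tanh\eta\sum_k\bar z_{s,k}.$$

Now integrate over $s\in[-\tau,T]$ and divide by $\tau$. Each spike is counted for a set of $s$ of length $\tau$, so
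$$\Lambda\,n\le\frac1\tau\int_{-\tau}^T(-\ln P_s)\,ds+\tanh\eta\sum_{k\le n}\sigma_k\cdot F_k, \tag{10}$$
where
$$F_k=\frac1\tau\int_0^\tau\sum_gp_{t_k-r,k}(g)\,f\big(g(r)-y_k\big)\,dr .$$
Because of this averaging, the vote $F_k$ does not refer to a clock.

**Step 3. The simulator can compute the vote.** Let $I=[-B-\theta,B+\theta]$. Record the past of spike $k$ as an $\mathbb R^J$-valued measure $\mu_k$ on $[0,\infty)\times I$. It has an atom of weight $(1-\delta)^{k-i}\sigma_i$ at $(t_k-t_i,v_i)$ for each $i<k$.

Let $\mathcal H$ be the set of pairs $(y,\mu)$ in which $y\in I^J$ and $\mu$ is an $\mathbb R^J$-valued measure on $[0,\infty)\times I$ of total variation at most $1/\delta$. With the weak-$*$ topology on measures, $\mathcal H$ is compact and metrizable, and it contains every $(y_k,\mu_k)$.

The score $S_{t_k-r,k}(g)$ is the value at $\mu_k$ of
$$S_r(g;\mu)=\sum_j\int_{u\le r}f\big(g_j(r-u)-v\big)\,\mu_j(du,dv).$$
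Substituting this in the definition of $F_k$ gives a single function $F:\mathcal H\to\mathbb R^J$ with $F_k=F(y_k,\mu_k)$.

This function is continuous. Take a convergent sequence in $\mathcal H$. Any subsequence has a further subsequence along which the total variation measures converge weak-$*$. For all but countably many $r$, their limit gives no mass to $\{u=r\}$. For these $r$ the scores $S_r$ converge, because the integrand is bounded, compactly supported and continuous off $\{u=r\}$. Dominated convergence in $r$ then gives convergence of $F$.

By (3), the traces with our value of $\delta$ are
$$h^{a,b,\delta}=\int e^{-\lambda_au}\,v^b\,\mu(du,dv).$$
They are continuous on $\mathcal H$. Together with $y$ they separate its points, since the functions $e^{-\lambda_au}v^b$ span a dense subspace of $C_0([0,\infty)\times I)$. By the Stone–Weierstrass theorem, $F$ is a uniform limit of polynomials in $y$ and finitely many traces. Such polynomials are in turn approximated by combinations of units. Hence there are a finite $m_0$ and a matrix $W^*$, supported on the first $m_0$ units, such that
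$$|F_k-W^*\Phi_k|_\infty\le\zeta$$
at every spike, for every admissible input.

**Step 4. Conclusion.** By Lemma 1,
$$\sum_{k\le n}\sigma_k\cdot F_k\le\zeta n+|W^*|\,\Big|\sum_{k\le n}\sigma_k\Phi_k^T\Big|\le2\zeta n+C',$$
where $C'\ge0$ does not depend on the input or on $n$. Insert this in (10) and use (9). Bound $-\ln P_s$ by the first inequality of (8) for $s\ge0$, and by the second for $s<0$. This gives (7). ∎

The weights may grow like $\sqrt n$, but this is not essential. If (4) is replaced by $W_{k+1}=(1-\varrho)W_k+\varepsilon\sigma_k\Phi_k^T$ with $0<\varrho<1$, the same computation gives
$$|W_k|^2\le w^2:=|W_1|^2+(2\varepsilon\lambda B+\varepsilon^2)/\varrho .$$
The left side of (5) is then at most $(2+\varrho n)w/\varepsilon$. Since $\varrho w\to0$ as $\varrho\to0$, Step 4 goes through for small enough $\varrho$. So (7) can also be achieved with bounded weights.

## 4 Random and deterministic inputs. Optimality of the constant

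For a stationary random input, let $\bar x(t)=\int_{-\infty}^te^{-\lambda(t-u)}c(u)\,du$. Let $I_\tau(\omega)$ be the infimum of the mutual information, in bits, between the window $\bar x^0$ and a random piecewise continuous $g$ with $\|g-\bar x^0\|\le\omega$ almost surely. The rate-distortion function for this error criterion is
$$H(\omega)=\liminf_{\tau\to\infty}I_\tau(\omega)/\tau .$$
It is a lower bound on the bit rate of digital codes with error $\omega$, whatever their delay.

**Corollary 1.** *Let $c$ be bounded, continuous, stationary and ergodic, and let $0<\omega<\theta$. For every $\zeta>0$ and all sufficiently large $m$, almost surely $R\le H(\omega)+\zeta$. For $m=\infty$, almost surely*
$$R\le H(\omega).$$

*Proof.* Take $g\in\mathcal X$ with mutual information at most $I_\tau(\omega)+1$, and let $\pi_0$ be its law. Given $\bar x^0$, the law of $g$ is carried by the ball of radius $\omega$ around $\bar x^0$. Its relative entropy with respect to $\pi_0$ is therefore at least $\ell_{\pi_0}(\bar x^0)$, and so $\mathbb E\,\ell_{\pi_0}(\bar x^0)\le I_\tau(\omega)+1$.

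Mix $\pi_0$ equally with the uniform measure on a finite $\omega$-net. This makes the code length bounded and costs at most one bit. Apply Theorem 1 with a tolerance $\omega'\in(\omega,\theta)$. For large $s$, the $\omega'$-ball around $x^s$ contains the $\omega$-ball around $\bar x^s$. The ergodic theorem gives $R\le\kappa(I_\tau(\omega)+3)/\tau$. Now choose a suitable large $\tau$ and $\kappa$ close to one. ∎

Here $H$ is the joint rate of all the channels. For example, the bound for $J$ copies of one signal is the same as for a single copy.

**Corollary 2.** *Let $c(t)$ be a continuous function of the state of a continuous semiflow on a compact metric space, with topological entropy $h_{\rm top}$ bits per unit time. For every $\theta,\zeta>0$ and all sufficiently large $m$, every trajectory gives $R\le h_{\rm top}+\zeta$. For $m=\infty$, $R\le h_{\rm top}$ for every $\theta$.*

*Proof.* Put $\omega=\theta/2$. By the definition of entropy through spanning sets, at most $2^{\tau(h_{\rm top}+o(1))}$ trajectories approximate every window of $c$ to within $\lambda\omega/2$. A number of points independent of $\tau$ approximates every initial value $x(s)$ to within $\omega/2$. Together they determine $x^s$ to within $\omega$. Take $\pi$ uniform on the resulting codewords. ∎

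Bounded solutions of the linear equations considered in [3] have zero entropy. With a large enough simulator, $2J$ neurons learn to encode them at an arbitrarily small rate, at any fixed accuracy. Theorem 1 also applies when no equation is obeyed. If $x$ has bounded derivatives up to order $d$ for $t>0$, its windows can be coded with $O(\tau\omega^{-1/d})$ bits [18]. For $m=\infty$ this gives $R=O(\theta^{-1/d})$, again with $2J$ neurons.

We next show that the constant in Theorem 1 is the best possible. A *zero-delay code* is any deterministic scheme in which the spikes up to time $t$ depend only on the input up to $t$, and the estimate at $t$ depends only on these spikes. It may use any number of neurons and exact spike times.

**Proposition 1.** *Let $J=1$ and let $B$ be sufficiently large. For every $\omega\in(0,\theta)$ and $\kappa<1$, and all large $\tau$, no zero-delay code with error at most $\theta$ satisfies (7) for all admissible inputs, all $\pi$ and all $T$.*

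*Proof.* Let $\chi$ be a smooth bump of height $2\theta$ supported in $(0,1)$. Consider $x(t)=\sum_{i\ge0}\xi_i\chi(t-i)$ with $\xi_i=\pm1$. These inputs are admissible for large $B$. A window is specified to within $\omega$ by at most $\tau+2$ signs and a rounded phase. So a single $\pi$ has $\ell_\pi\le\tau+O(1)$ on all their windows, and (7) would give a rate below one for large $\tau$.

Now fix $\xi_0,\dots,\xi_{i-1}$. If neither value of $\xi_i$ caused a spike in $(i,i+1]$, the two estimates would coincide at the peak, where the signals differ by $4\theta$. So one value forces a spike. Choosing that value for each $i$ in turn gives an input with $n(T)\ge\lfloor T\rfloor$. ∎

With independent fair signs and a uniformly random phase, this input is stationary and ergodic with $H(\omega)\le1$. The same argument forces an expected rate of at least $1/2$. Thus even a zero-delay code that knows the law of the input cannot improve Corollary 1 in general by more than a factor of two.

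## 5 Gaussian input. Linear currents are enough

We now remove the nonlinear units. The *linear simulator* of finite size $m$ has output
$$\Phi=(y,\ h^1,\dots,h^m,\ q^1,\dots,q^m).$$
All components start at zero. The trace $h^a$ decays at rate $\lambda_a$ and is updated at spike $k$ by $h^a\to(1-\delta_k)(h^a+\sigma_k)$, where $\delta_k=(k+1)^{-1/4}$. The trace $q^a$ filters the estimate: $\dot q^a=-\lambda_aq^a+y$. Equations (1), (2) and (4) are unchanged.

**Theorem 2.** *Let $c$ be a centered stationary ergodic Gaussian process in $\mathbb R^J$ with continuous paths. Let $0<\omega<\theta$ and $\zeta>0$. For all sufficiently large $m$, every $\varepsilon>0$ and every $W_1$, the network with the linear simulator satisfies, almost surely,*
$$R\le2\ln2\,\Big(\frac{\theta+2\omega}{\theta-\omega}\Big)^2H(\omega)+\zeta. \tag{11}$$

For instance, the right side is less than $5.6\,H(\theta/4)+2\zeta$ when $\omega=\theta/4$. The required $m$ depends on the law of the input, but the constant does not. In the proof, given in the Appendix, a linear filter for a noisy version of the input takes the place of the vote.

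## 6 Expanded dimensionality is not an equilibrium of learning

The most efficient networks of [3] have $N$ neurons obeying
$$\dot{\mathbf V}=-\lambda\mathbf V+\mathbf F c+\Omega^{\rm f}\boldsymbol\rho+\sum_a\Omega^{(a)}\mathbf h^{(a)},$$
with connections that take the voltages out of the input subspace $\operatorname{Im}\mathbf F$. Kushnir and Denève ask whether this expansion can result from their learning rules. These are $d\Omega^{(a)}\propto-\mathbf V\mathbf h^{(a)T}dt$ for the slow connections, and $d\Omega^{\rm f}_j\propto-\mathbf V(t^+)$ for column $j$ of the fast connections at each spike of neuron $j$.

Call the weights an *equilibrium* for a given input if, with the weights frozen, spikes do not accumulate and the updates summed over $[0,T]$ are $o(T)$. Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{Im}\mathbf F$.

**Proposition 2.** *At every equilibrium, $\int_0^T|\Pi\mathbf V|^2dt=o(T)$. Moreover, $\Pi\Omega^{\rm f}_j=0$ for every neuron $j$ with a positive firing rate.*

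*Proof.* Put $u=\Pi\mathbf V$. Between spikes,
$$\tfrac{d}{dt}\tfrac12|u|^2=-\lambda|u|^2+\sum_au\cdot\Pi\Omega^{(a)}\mathbf h^{(a)}.$$
At a spike of neuron $j$, $\frac12|u|^2$ changes by $u(t^+)\cdot\Pi\Omega^{\rm f}_j-\frac12|\Pi\Omega^{\rm f}_j|^2$. Summed over $[0,T]$, the terms linear in $u$ are fixed linear functions of the summed updates, so they are $o(T)$. If neuron $j$ fires $n_j(T)$ spikes, it follows that
$$\lambda\int_0^T|u|^2dt+\frac12\sum_jn_j(T)\,|\Pi\Omega^{\rm f}_j|^2\le\frac12|u(0)|^2+o(T).\qquad∎$$

The expanded networks rely on neurons with $\Pi\Omega^{\rm f}_j\ne0$. Whenever one of these fires at a positive rate, the weights are not an equilibrium.

## 7 Discussion

The results give a quantitative form to the principle proposed in [3], that maintaining the balance between feedforward and recurrent input leads a network to incorporate the structure of that input. Rule (4) contains no model of the input and no measure of information. It only opposes whatever preceded each spike. Yet it limits the spikes to the number of bits in the input, and by Proposition 1 no zero-delay code can guarantee a smaller multiple.

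The results have the following limits.

- The simulator is a non-spiking system whose activity is not counted. It carries no information about the input beyond what the spikes carry, but it may have to be very large. Our compactness argument gives no useful estimate of $m_0$, or of the constant $C$ that measures the cost of learning.
- The model has no noise or transmission delays, and it does not impose Dale's law. The decoder needs exact spike times. We bound the number of spikes, and not the number of bits needed to record their times.
- The constant is optimal in the worst case. On a particular input, a code that exploits spike timing may use fewer spikes.
- We do not prove that the weights converge. Nor do we decide how efficient the continuous-time rule of [3] is in a network without expansion.

## 8 Appendix

Here we prove Theorem 2. An *exponential sum* is a finite sum $\sum_aG_ae^{-\lambda_at}$, $t\ge0$, with real $J\times J$ coefficients. Convolutions with such sums are causal. We write $\langle\nu,f\rangle=\int f\cdot d\nu$, and $\|\nu\|_1$ for total variation summed over channels. The comparison with a linear filter is in the spirit of the second-order perceptron [19].

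The symbol $C_T$ denotes random quantities, not depending on the spike index, that are almost surely $O(T^\epsilon)$ for every $\epsilon>0$. By the Borel–Cantelli lemma, this includes the supremum over $[0,T]$ of any stationary process whose supremum over a unit interval has all moments. In particular $c$, $x$, $y$ and $q^a$ are bounded by $C_T$ on $[0,T]$.

### 8.1 Small balls

Let $Q(t)=\mathbb E\,\bar x(t)\bar x(0)^T$. Define
$$\phi_\tau=-\ln\mathbb P(\|\bar x^0\|\le\omega),\qquad\phi_*=\liminf_{\tau\to\infty}\phi_\tau/\tau .$$
By Anderson's inequality [20], no ball of radius $\omega$ has probability greater than $e^{-\phi_\tau}$. Given a reproduction $g$, the law of $\bar x^0$ is carried by such a ball. Hence $\phi_\tau\le I_\tau(\omega)\ln2$ and $\phi_*\le H(\omega)\ln2$. We may assume $\phi_*<\infty$. Fix any $\phi>\phi_*$, and set
$$\gamma=\frac{2\phi}{\omega(\theta+\omega)},\qquad P=\omega^2+\frac{2\phi}\gamma=\omega(\theta+2\omega),\qquad\alpha=\frac{\theta-\omega}P .$$

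As in the small-ball theory of [21], let $A_r$ be the least Cameron–Martin norm of a function within $\omega$ of $\bar x$ on $[r,r+\tau]$. It is finite almost surely. For every finite vector measure $\nu$ on this window,
$$\langle\nu,\bar x\rangle\le\omega\|\nu\|_1+A_r\|\nu\|_Q,\qquad\|\nu\|_Q^2=\iint\nu(du)^TQ(u-u')\,\nu(du'). \tag{12}$$

The functional $A_r$ is 1-Lipschitz along Cameron–Martin directions. Such a functional has all moments, has variance at most one, and satisfies $\mathbb P(A_r\le\mathbb EA_r-u)\le e^{-u^2/2}$ for $u\ge0$ [20, 22]. It vanishes with probability at least $e^{-\phi_\tau}$, so $\mathbb EA_r^2\le2\phi_\tau+1$. There are therefore arbitrarily large $\tau$ with
$$\mathbb EA_r^2\le2\phi\tau. \tag{13}$$

### 8.2 Two kernels

For a causal filter $G\in L^1\cap L^2$ and a positive diagonal matrix $\Gamma$, put
$$\Sigma(G,\Gamma)=\operatorname{Cov}\big((\bar x-G*\bar x)(0)\big)+\int_0^\infty G\,\Gamma^{-1}G^T\,dt .$$
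This is the error covariance of $G$ when $\bar x$ is observed in white noise of intensity $\Gamma^{-1}$.

**Lemma 2.** *There are $\Gamma$ with trace $\gamma$ and an exponential sum $G$ such that $\Sigma_{jj}(G,\Gamma)<P$ for every $j$.*

*Proof.* We first show that every $\Gamma$ with trace $\gamma$ satisfies
$$s(\Gamma):=\inf_G\operatorname{tr}\big(\Gamma\,\Sigma(G,\Gamma)\big)\le2\phi_*+\gamma\omega^2. \tag{14}$$
The argument is a discrete form of Duncan's identity [23]. Divide $[0,\tau]$ into intervals of length $\Delta$, and let $X_l$ be the average of $\bar x$ over interval $l$. Observe each $X_l$ with independent Gaussian noise of covariance $(\Delta\Gamma)^{-1}$. Let $\Sigma_l$ be the conditional covariance of $X_l$ given the earlier observations.

The corresponding conditional mean, used as an estimate of $\bar x$ at the start of interval $l$, has error covariance $\Sigma(G,\Gamma)$ for a step function $G$. By mean-square continuity, $\operatorname{tr}(\Gamma\Sigma_l)\ge s(\Gamma)-o(1)$ as $\Delta\to0$, uniformly in $l$. Factoring the covariance determinant of the observations into conditional covariances gives
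$$\prod_l\det\big(I+\Delta\,\Gamma^{1/2}\Sigma_l\Gamma^{1/2}\big)^{-1/2}=\mathbb E\exp\Big(-\frac\Delta2\sum_lX_l^T\Gamma X_l\Big)\ge e^{-\phi_\tau-\tau\gamma\omega^2/2}.$$
The matrices $\Sigma_l$ are uniformly bounded. Taking logarithms and letting $\Delta\to0$ yields $\tau s(\Gamma)\le2\phi_\tau+\tau\gamma\omega^2$ for every $\tau$, which proves (14).

Each $\Sigma_{jj}$ is jointly convex in $(G,\Gamma)$, since its noise term is $\sum_i\|G_{ji}\|_{L^2}^2/\Gamma_{ii}$. Suppose no pair with $\operatorname{tr}\Gamma=\gamma$ had all $\Sigma_{jj}<P$. A separating hyperplane would then give a probability vector $(p_j)$ with $\sum_jp_j\Sigma_{jj}\ge P$ for all such pairs. For $\Gamma_{jj}=\gamma\big((1-\epsilon)p_j+\epsilon/J\big)$ this implies
$$s(\Gamma)\ge(1-\epsilon)\gamma P=(1-\epsilon)(2\phi+\gamma\omega^2),$$
which contradicts (14) for small $\epsilon$. Finally, $\Sigma$ is continuous in $G\in L^1\cap L^2$, so $G$ may be taken to be an exponential sum. ∎

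**Lemma 3.** *Let $K_0$ be a real matrix covariance function whose spectral density $S(\xi)$ is continuous and $O(\xi^{-2})$. There are exponential sums $K$, extended continuously by $K(-t)=K(t)^T$, such that $K-K_0$ is a positive semidefinite kernel and $K(0)$ is arbitrarily close to $K_0(0)$.*

*Proof.* Put $w=\lambda_1^2+\xi^2$ and choose $L$ with $wS\preceq LI$. Let $0\le\chi\le1$ be an even continuous cutoff with compact support, and put $U=\chi\,(wS-LI)$. Mollify $U$, and approximate the inverse Fourier transform of the result in $L^1(0,\infty)$ by an exponential sum with $a\ge2$. This gives $E=\sum_aE_a/(\lambda_a+i\xi)$, with real $E_a$, such that $E+E^*$ is uniformly within $\epsilon$ of $U$ in operator norm. Then $\tilde S=\big(E+E^*+(L+\epsilon)I\big)/w$ satisfies
$$0\preceq\tilde S-S\preceq\frac{2\epsilon+L(1-\chi)}{w}\,I .$$
The integral of the right side can be made arbitrarily small. The function $\tilde S$ is rational and $O(\xi^{-2})$, with simple poles among the points $\pm i\lambda_a$. Its inverse transform is the required $K$. ∎

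Fix $G$ and $\Gamma$ from Lemma 2. For a finite spike train $\rho$ define
$$b(u)=\sum_{t_k>u}G(t_k-u)^T\sigma_k,\qquad\nu=\rho-b(u)\,du,\qquad\|\rho\|_*^2=\sum_{i,k}e^{-|t_k-t_i|}\sigma_i\cdot\sigma_k .$$
Let $\nu_r$ be the restriction of $\nu$ to $[r,r+\tau]$. For $\beta>0$ put
$$\mathcal E(\rho)=\frac1\tau\int\|\nu_r\|_Q^2\,dr+\int b^T\Gamma^{-1}b\,du+\beta\|\rho\|_*^2 .$$

The first term is the quadratic form of $\nu$ for the covariance $Q_\tau(t)=(1-|t|/\tau)_+Q(t)$. Hence $\mathcal E(\rho)=\sum_{i,k}\sigma_k\cdot K_0(t_k-t_i)\sigma_i$, where $K_0$ has spectral density
$$(I-\hat G)\hat Q_\tau(I-\hat G)^*+\hat G\,\Gamma^{-1}\hat G^*+\frac{2\beta}{1+\xi^2}I .$$
This density is continuous. It is $O(\xi^{-2})$ because $\hat G=O(\xi^{-1})$ and $Q$ is twice continuously differentiable.

As $\tau\to\infty$ and $\beta\to0$, dominated convergence gives $K_0(0)\to\Sigma(G,\Gamma)$. Fix a large $\tau$ satisfying (13) and a small $\beta$, so that the diagonal of $K_0(0)$ is below $P$. Lemma 3 then gives an exponential sum $K$ such that, for every train $\rho$ of $n$ spikes,
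$$\sum_{i<k}\sigma_k\cdot K(t_k-t_i)\sigma_i\ge\tfrac12\big(\mathcal E(\rho)-Pn\big). \tag{15}$$
From now on $m$ is large enough to include all the rates occurring in $G$ and $K$.

### 8.3 A run of consecutive spikes

**Lemma 4.** *Let $\mathcal B$ be a run of consecutive spikes, the first at time $s$ and the last at time $t\le T$. Then*
$$\sum_{k\in\mathcal B}\sigma_k\cdot\Big[(x-G*y)(t_k)-\alpha\sum_{i\in\mathcal B,\ i<k}K(t_k-t_i)\sigma_i\Big]\le\frac{\theta+\omega}2|\mathcal B|+\frac1{2\alpha}\int_s^tY_r\,dr+C_T,$$
*where $Y_r=A_r^2/\tau+(\theta+\omega)^2\gamma$, and $C_T$ does not depend on the run.*

*Proof.* Let $\rho$ be the spike train of the run. The kernel $e^{-|u|}$ reproduces the Sobolev space $H^1(\mathbb R)$ with squared norm $\frac12\int(f^2+\dot f^2)$. Reflecting $f$ about $s$ therefore gives
$$|\langle\rho,f\rangle|\le\|\rho\|_*\,\|f\|_{H^1(s,\infty)}. \tag{16}$$
Let $\lambda_*>0$ be a lower bound on the rates in $G$. By (16),
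$$|b(u)|\le Ce^{-\lambda_*(s-u)}\|\rho\|_*\qquad\text{for }u<s. \tag{17}$$

Put $d=\bar x-x$. Since $y=x-V$, with $V=0$ at negative times,
$$\langle\rho,x-G*y\rangle=\langle\nu,\bar x\rangle+\int b\cdot V\,du-\langle\rho,d-G*d\rangle .$$
For $u\ge0$ we have $d(u)=e^{-\lambda u}\bar x(0)$. So on $[0,\infty)$ the function $d-G*d$ is a finite combination of decaying exponentials, possibly multiplied by $u$, with coefficients that do not depend on the run. By (16), the last term is at most $C_T\|\rho\|_*$ in absolute value.

Write $\nu=\tau^{-1}\int\nu_r\,dr$, apply (12) to each window, and use $|V|_\infty\le\theta$. This gives
$$\langle\rho,x-G*y\rangle\le\omega|\mathcal B|+(\theta+\omega)\|b\|_1+\frac1\tau\int_{-\infty}^tA_r\|\nu_r\|_Q\,dr+C_T\|\rho\|_* .$$
The stationary process $\int_{-\infty}^se^{-\lambda_*(s-r)}(1+A_r^2)\,dr$ is bounded by $C_T$ for $s\in[0,T]$. Hence, by (17), the part $u<s$ of $\|b\|_1$ and the part $r<s-\tau$ of the integral are at most $C_T\|\rho\|_*$. For the same reason $\int_{s-\tau}^sA_r^2\,dr\le C_T$.

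To the remaining terms we apply
$$(\theta+\omega)|b_j|\le\frac{\alpha b_j^2}{2\Gamma_{jj}}+\frac{(\theta+\omega)^2\Gamma_{jj}}{2\alpha},\qquad A_r\|\nu_r\|_Q\le\frac\alpha2\|\nu_r\|_Q^2+\frac{A_r^2}{2\alpha},$$
together with $C_T\|\rho\|_*\le\frac12\alpha\beta\|\rho\|_*^2+C_T^2/(2\alpha\beta)$. The result is
$$\langle\rho,x-G*y\rangle\le\omega|\mathcal B|+\frac\alpha2\mathcal E(\rho)+\frac1{2\alpha}\int_s^tY_r\,dr+C_T .$$
Subtract $\alpha$ times (15), and note that $\omega+\alpha P/2=(\theta+\omega)/2$. ∎

### 8.4 Counting the spikes

Suppose the first $n\ge1$ spikes occur in $[0,T]$. By induction, the absolute values of the components of $h^a$ sum to at most $1/\delta_k-1$ after spike $k$. So $|\Phi_k|\le C_Tk^{1/4}$, and (6) gives
$$|W_{n+1}|+\Big|\sum_{k\le n}\sigma_k\Phi_k^T\Big|\le C_Tn^{3/4}. \tag{18}$$
As in Lemma 1, $t_{k+J}-t_k\ge1/(C_Tk)$ within $[0,T]$, so spikes do not accumulate.

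Just before spike $k$,
$$h^a=\sum_{i<k}p_{ik}\,e^{-\lambda_a(t_k-t_i)}\sigma_i,\qquad p_{ik}=\prod_{l=i}^{k-1}(1-\delta_l).$$
Apply (18) to the fixed readout $y-\sum_aG_aq^a-\alpha\sum_aK_ah^a$. Since $\sigma_k\cdot(x(t_k)-y_k)=\theta$, we obtain
$$\theta n\le\sum_{k\le n}\sigma_k\cdot\Big[(x-G*y)(t_k)-\alpha\sum_{i<k}p_{ik}K(t_k-t_i)\sigma_i\Big]+C_Tn^{3/4}. \tag{19}$$

With the spikes held fixed, cut their sequence after spike $l$ with probability $\delta_l$, independently for each $l$. Then $p_{ik}$ is the probability that spikes $i$ and $k$ lie in the same run. The sum in (19) is thus the expected sum, over the runs, of the left side of Lemma 4. The time intervals of the runs have disjoint interiors, and the expected number of runs is $O(n^{3/4})$. Therefore
$$\frac{\theta-\omega}2\,n\le\frac1{2\alpha}\int_0^TY_r\,dr+C_Tn^{3/4}.$$

For every $\epsilon>0$ the last term is at most $\epsilon n+C_T^4/\epsilon^3$, and $C_T^4=o(T)$. The ergodic theorem and (13) now give
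$$R\le\frac{P\,\big(2\phi+(\theta+\omega)^2\gamma\big)}{(\theta-\omega)^2}=2\phi\,\Big(\frac{\theta+2\omega}{\theta-\omega}\Big)^2 .$$
Choosing $\phi$ close enough to $\phi_*\le H(\omega)\ln2$ proves (11). ∎
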